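# IDENTIFYING A ReLU NETWORK FROM ONE LINEAR REGION

Claude

*Autonomous unpublished manuscript*

How much geometry does it take to show that a ReLU network can be determined by the function it computes? Phuong & Lampert (2020) proved that every architecture with non-increasing widths contains a network whose function fixes its parameters, among general networks, up to permutation and positive scaling. We give a short proof of this theorem that inspects only the boundary of a single linear region. A one-line formula produces a region with a facet for every hidden unit. A competing network needs all of its units to create these facets, so the units of the two networks are matched by counting. A local computation shows that the matching respects layers, and comparing coefficients gives the weights.

## 1 INTRODUCTION

Neural networks are trained in parameter space but judged by the functions they compute, so it is natural to ask what is lost in passing from parameters to functions. Consider a feed-forward ReLU network $h_\theta$ with parameters $\theta=(\mathbf W_1,\mathbf b_1,\dots,\mathbf W_L,\mathbf b_L)$. Two kinds of information are always lost:

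1. The order of the units in a hidden layer.
2. The scale of a hidden unit, since a positive factor on its incoming weights and bias can be cancelled on its outgoing weights.

Accordingly, we call $\theta$ and $\eta=(\mathbf W'_1,\mathbf b'_1,\dots,\mathbf W'_L,\mathbf b'_L)$ *equivalent* if there are permutation matrices $\mathbf P_l$ and positive diagonal matrices $\mathbf M_l$, equal to the identity for $l\in\{0,L\}$, such that

$$\mathbf W_l=\mathbf M_l\mathbf P_l\mathbf W'_l\mathbf P_{l-1}^{-1}\mathbf M_{l-1}^{-1},\qquad \mathbf b_l=\mathbf M_l\mathbf P_l\mathbf b'_l,\qquad l=1,\dots,L.\tag{1}$$

Phuong & Lampert (2020) showed that for suitable $\theta$ nothing else is lost. We prove their result in the following form.

**Theorem 1.** *Fix widths $d_0\ge d_1\ge\dots\ge d_{L-1}\ge2$, $d_L=1$, and a nonempty open set $\mathcal Z\subseteq\mathbb R^{d_0}$. There is a nonempty open set $\Theta$ of non-degenerate parameters such that, within this architecture:*

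*(a) For every $\theta\in\Theta$, every non-degenerate $\eta$ with $h_\eta=h_\theta$ on $\mathcal Z$ is equivalent to $\theta$.*

*(b) For almost every $\theta\in\Theta$, every $\eta$ with $h_\eta=h_\theta$ on $\mathcal Z$ is equivalent to $\theta$.*

Non-degeneracy, defined in Section 3, is a part of what Phuong & Lampert require of a 'general' network. Part (a) therefore contains their theorem. Part (b) is a supplement that costs one further lemma.

Our contribution is the proof. The original argument describes all the folds of a network, decomposes them canonically, forms a dependency graph, and removes one layer at a time. It rests on nineteen lemmas. We look only near the region on which all units are active, and we need three lemmas, each proved in a paragraph or two. Sections 3 to 5 introduce them, Section 6 proves the theorem, and the Appendix proves the lemmas. No earlier result on neural networks is assumed.

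## 2 RELATED WORK

For the tanh activation, identifiability up to permutations and sign changes goes back to Sussmann (1992) for one hidden layer and to Fefferman (1994) for deep networks. For the ReLU, symmetries of shallow networks are studied by Petzka et al. (2020) and Ramakrishnan (2026), and those of three-layer networks by Gegenfurtner et al. (2026).

Several results for arbitrary depth accompany or follow that of Phuong & Lampert (2020). Rolnick & Körding (2020) reconstruct a network under the assumption that the zero sets of any two connected units intersect. Grigsby et al. (2023) build such networks inductively when no hidden layer is narrower than the input. Bona-Pellissier et al. (2023) give sufficient conditions for equivalence, imposed on both networks. The most general existence theorem we know is due to Grillo & Montúfar (2026). For every architecture with input and hidden widths at least two, they find an open set of parameters that are identifiable among all parameters. Their proof uses weighted polyhedral complexes, a dependency graph, and an inductive construction with slab layers. The idea behind part (b), that a dimension count excludes non-generic competitors, is theirs. We carry out the count using transcendence degree.

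Our technique also has earlier sources. The zero set of a unit can bend only where a lower unit vanishes (Hanin & Rolnick, 2019), and both Phuong & Lampert and Rolnick & Körding use bending to order the layers. Lemma 2 is a local counterpart of Phuong & Lampert's description of fold-sets, and they too use linear independence to determine signs. Expanding a network as a sum over paths is standard; see Stock & Gribonval (2023). Fan et al. (2023), studying the shapes of linear regions, observe that one region can have as many facets as there are hidden units. Our formula for such a region is the classical polynomial device for cyclic polytopes (Gale, 1963). To our knowledge, what is new is the use of this region to match the units of two networks all at once.

## 3 ReLU NETWORKS

This section fixes notation and the one condition we place on a competing network. Throughout, the widths are as in Theorem 1, $[n]=\{1,\dots,n\}$, and $\sigma(x)=\max\{0,x\}$ acts entrywise. We assume $L\ge2$, since an affine function on an open set determines its coefficients.

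**Units.** A unit is a pair $u=(l,i)$ with $l\in[L]$ and $i\in[d_l]$, and $\ell(u)=l$ is its layer. The output unit is $o=(L,1)$. The other units are *hidden*; they form a set $U$ of size $N\ge2$. The pre-activations are the continuous functions on $\mathbb R^{d_0}$ given by

$$\mathbf g_1(\mathbf z)=\mathbf W_1\mathbf z+\mathbf b_1,\qquad \mathbf g_{l+1}=\mathbf W_{l+1}\,\sigma(\mathbf g_l)+\mathbf b_{l+1}.$$

We write $g_{(l,i)}$ for the $i$-th entry of $\mathbf g_l$, so that $h_\theta=g_o$. A unit $u$ *vanishes* at $\mathbf z$ if $g_u(\mathbf z)=0$. Primes mark the corresponding objects for $\eta$.

**Patterns.** A *pattern* is a subset $S\subseteq U$. Replace $\sigma$ by the identity at the units of $S$, and by zero at the other hidden units. The pre-activation of a unit $u$ then becomes an affine function $a_u^S$, which depends only on the part of $S$ in layers below $u$. We abbreviate $a_u=a_u^U$, and write $\mathbf a_l$ for the vector of these functions in layer $l$. Thus

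$$\mathbf a_1(\mathbf z)=\mathbf W_1\mathbf z+\mathbf b_1,\qquad \mathbf a_{l+1}=\mathbf W_{l+1}\mathbf a_l+\mathbf b_{l+1}.\tag{2}$$

The pattern at an input $\mathbf z$ is $S(\mathbf z)=\{u\in U: g_u(\mathbf z)>0\}$. Every unit $v$ of every network has the following properties.

- **(F1)** $g_v(\mathbf z)=a_v^{S(\mathbf z)}(\mathbf z)$.
- **(F2)** If $a_u(\mathbf z)\ge0$ for all $u\in U$, then $g_v(\mathbf z)=a_v(\mathbf z)$.
- **(F3)** If no unit in a layer below $v$ vanishes at $\mathbf z$, then $g_v$ equals the affine function $a_v^{S(\mathbf z)}$ near $\mathbf z$.

The first two follow by evaluating the network layer by layer. The third follows from (F1), because the lower units keep their signs near $\mathbf z$.

**Non-degenerate network.** A pattern is *non-trivial* if it meets every hidden layer. For any other pattern, $a_o^S$ is constant. We call a network *non-degenerate* if the functions $a_o^S$, for non-trivial $S$, are non-constant and pairwise distinct.

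A network that is general in the sense of Phuong & Lampert (2020, Definition A.11) is non-degenerate by definition. Applied to the output unit, their rank condition says that $a_o^S$ has nonzero gradient for non-trivial $S$. Their non-proportionality condition says that no two of these functions are multiples of each other. (Their main text words the definition more loosely. By part (b), Theorem 1 covers any reading of it.)

**Lemma 1.** *There is a nonzero polynomial $\Delta$ in the entries of $\mathbf W_1,\dots,\mathbf W_L$, with integer coefficients, such that $\Delta(\theta)\ne0$ implies:*

*(i) $\theta$ is non-degenerate;*

*(ii) no $\mathbf W_l$ has a zero entry;*

*(iii) for each $l\in[L-1]$, the functions $1,a_{(l,1)},\dots,a_{(l,d_l)}$ are linearly independent.*

## 4 FOLDS

A *fold* is a point near which the network function is not affine. By (F3), some hidden unit vanishes at every fold. For non-degenerate networks the converse holds wherever the function is not locally constant.

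**Lemma 2.** *Suppose a non-degenerate network agrees with a non-constant affine function on a nonempty open set $B$. Then each hidden pre-activation agrees with an affine function on $B$ and has no zero in $B$.*

The reason is that a non-constant affine piece determines the pattern that produced it.

## 5 THE ALL-ACTIVE REGION

We now choose the network to be identified. We want the polyhedron $\{\mathbf z: a_u(\mathbf z)\ge0\text{ for all }u\in U\}$ to have a facet for every hidden unit, and we want certain pairs of facets to meet.

**Link.** A *link* is a pair of hidden units of the form $\{(l,i),(l+1,i)\}$.

**Lemma 3.** *For every nonempty open $\mathcal Z$, there is a nonempty open set $\Theta_0$ of parameters with the following property. Whenever $T\subseteq U$ is a singleton or a link, some point $\mathbf z_T\in\mathcal Z$ satisfies*

$$a_w(\mathbf z_T)=0\ \text{ for }w\in T,\qquad a_w(\mathbf z_T)>0\ \text{ for }w\in U\setminus T.\tag{3}$$

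We write $\mathbf z_u$ for $\mathbf z_{\{u\}}$. The construction gives the $n$-th hidden unit the function $n^2-nz_1+z_2$. In the $(z_1,z_2)$-plane, the zero sets of these functions are tangents to a parabola. Each tangent contributes an edge to the region, and consecutive edges share a vertex.

## 6 MAIN RESULT

We now combine the three lemmas to prove Theorem 1.

**Main proof idea.** The all-active region of $\theta$ has $N$ facets. A competitor $\eta$ has $N$ hidden units, each affine on this region, so each facet takes exactly one of them. Where two linked facets meet, the zero set of the higher unit bends, which forces the matching units of $\eta$ into the same order. Once the layers are known, the weights can be read from (2).

**Proof of Theorem 1(a).** Shrinking $\mathcal Z$ only strengthens the theorem, so let $\mathcal Z$ be an open ball. Put $\Theta=\{\theta\in\Theta_0:\Delta(\theta)\ne0\}$, a nonempty open set. Let $\theta\in\Theta$, and let $\eta$ be non-degenerate with $h_\eta=h_\theta=:h$ on $\mathcal Z$. Define

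$$R=\{\mathbf z\in\mathcal Z: a_u(\mathbf z)>0\ \ \forall u\in U\},\qquad \bar R=\{\mathbf z\in\mathcal Z: a_u(\mathbf z)\ge0\ \ \forall u\in U\}.$$

The open set $R$ contains the average of the points $\mathbf z_u$. Moving towards this average shows that every point of $\bar R$ is a limit of points of $R$. By (F2), $g_u=a_u$ on $\bar R$ for every unit $u$.

In particular, $h$ equals the non-constant affine function $a_o$ on $R$. By Lemma 2 and continuity, each hidden pre-activation $g'_w$ of $\eta$ agrees on $\bar R$ with a nonzero affine function $f_w$.

*Step 1: matching the units.* Fix $u\in U$ and consider the facet $F=\{\mathbf z\in\bar R:a_u(\mathbf z)=0\}$. Every $\mathbf z\in F$ is a fold. Otherwise $h$ would equal $a_o$ near $\mathbf z$ while $g_u(\mathbf z)=0$, contradicting Lemma 2 for $\theta$. Hence some hidden unit of $\eta$ vanishes at each point of $F$, so the zero sets of the $f_w$ cover $F$.

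By (3), $F$ contains a neighbourhood of $\mathbf z_u$ in the hyperplane $\{a_u=0\}$. Finitely many proper affine subspaces of the hyperplane cannot cover this neighbourhood. So for some $\pi(u)\in U$, the function $f_{\pi(u)}$ vanishes on the whole hyperplane. This gives

$$g'_{\pi(u)}=m_u\,a_u\quad\text{on }\bar R,\qquad m_u\ne0.\tag{4}$$

By (3), no two of the functions $a_u$, $u\in U$, are proportional. Thus $\pi:U\to U$ is injective, and therefore bijective.

*Step 2: matching the layers.* Let $u=(l,i)$ and $v=(l+1,i)$ form a link. We claim that

$$\ell(\pi(u))<\ell(\pi(v)).\tag{5}$$

Suppose not, and put $\mathbf q=\mathbf z_{\{u,v\}}$. By (3) and (4), the only hidden units of $\eta$ that vanish at $\mathbf q$ are $\pi(u)$ and $\pi(v)$, and neither lies in a layer below $\pi(v)$. By (F3), $g'_{\pi(v)}$ is affine on a ball $B\subseteq\mathcal Z$ around $\mathbf q$. Since $B$ meets $R$, we have $g'_{\pi(v)}=m_va_v$ on all of $B$. Shrink $B$ so that $g_w>0$ on $B$ for all $w\in U\setminus\{u,v\}$.

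Take $\mathbf z=\mathbf q+\varepsilon(\mathbf q-\mathbf z_v)$, with $\varepsilon>0$ so small that $\mathbf z\in B$. Then $a_v(\mathbf z)=0$ and $a_u(\mathbf z)<0$. In particular, the unit $\pi(v)$ of $\eta$ vanishes at $\mathbf z$. In $\theta$, every unit in layers $1,\dots,l$ other than $u$ is positive at $\mathbf z$, so by Lemma 1(ii),

$$g_u(\mathbf z)=a_u(\mathbf z)<0,\qquad g_v(\mathbf z)=a_v(\mathbf z)-\mathbf W_{l+1}[i,i]\,a_u(\mathbf z)\ne0.$$

Thus no hidden unit of $\theta$ vanishes at $\mathbf z$. The pattern $S(\mathbf z)$ omits at most one unit from each hidden layer, so it is non-trivial. By (F3), $h$ is a non-constant affine function near $\mathbf z$. Lemma 2 now says that no hidden unit of $\eta$ vanishes at $\mathbf z$. This contradiction proves (5).

Because the widths do not increase, every hidden unit $(l,i)$ ends a chain $(1,i),(2,i),\dots,(l,i)$ in which neighbours are linked. So (5) gives $\ell(\pi(u))\ge\ell(u)$ for all $u\in U$. As $\pi$ is a bijection, the two sides have the same sum over $U$. Hence $\pi$ preserves layers.

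*Step 3: matching the weights.* Permute the units of $\eta$ within layers so that $\pi$ is the identity. Let $\mathbf D_l=\operatorname{diag}(m_{(l,1)},\dots,m_{(l,d_l)})$ for $l<L$, and let $\mathbf D_L=1$. On $R$ we have $\mathbf g'_l=\mathbf D_l\mathbf a_l$ for all $l\in[L]$. For $l=1$ this says

$$\mathbf W'_1=\mathbf D_1\mathbf W_1,\qquad\mathbf b'_1=\mathbf D_1\mathbf b_1.\tag{6}$$

For $l\in[L-1]$, the entries of $\mathbf a_l$ are positive on $R$, so $\sigma(\mathbf g'_l)=\sigma(\mathbf D_l)\mathbf a_l$ there. Therefore, on $R$,

$$\mathbf W'_{l+1}\sigma(\mathbf D_l)\,\mathbf a_l+\mathbf b'_{l+1}=\mathbf g'_{l+1}=\mathbf D_{l+1}(\mathbf W_{l+1}\mathbf a_l+\mathbf b_{l+1}).$$

By Lemma 1(iii) we may compare coefficients:

$$\mathbf W'_{l+1}\sigma(\mathbf D_l)=\mathbf D_{l+1}\mathbf W_{l+1},\qquad\mathbf b'_{l+1}=\mathbf D_{l+1}\mathbf b_{l+1}.\tag{7}$$

A negative entry of $\mathbf D_l$ would give $\mathbf W'_{l+1}\sigma(\mathbf D_l)$ a zero column, whereas $\mathbf D_{l+1}\mathbf W_{l+1}$ has no zero entry. So all $m_u$ are positive and $\sigma(\mathbf D_l)=\mathbf D_l$. After undoing the permutation, (6) and (7) are exactly (1) with $\mathbf M_l=\mathbf D_l^{-1}$. $\square$

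This completes the proof of Phuong & Lampert's theorem. Part (b) needs one more statement, which says that a degenerate network has too few degrees of freedom to compute $h_\theta$.

**Lemma 4.** *Suppose the weights and biases of $\theta\in\Theta$ are algebraically independent over $\mathbb Q$. Then every $\eta$ with $h_\eta=h_\theta$ on $\mathcal Z$ is non-degenerate.*

**Proof of Theorem 1(b).** There are countably many nonzero rational polynomials, and each vanishes on a null set. So Lemma 4 applies to almost every $\theta\in\Theta$, and part (a) gives the conclusion. $\square$

**Discussion of assumptions.** In part (a), the bound $d_l\ge2$ allows each layer to pass on the two coordinates used in Lemma 3. It also keeps the pattern in Step 2 non-trivial. Monotonicity of the widths gives the chains in Step 2 and the linear independence in Step 3. We do not need $\mathcal Z$ to be bounded. Nor do we need every layer to have an active unit at every input, the property Phuong & Lampert call transparency, because the argument stays close to $\bar R$.

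## 7 DISCUSSION & FUTURE WORK

For non-increasing widths, the behaviour of a network near one linear region can already determine its parameters. The proof also yields a concrete sufficient condition on a convex open domain: properties (i) to (iii) of Lemma 1, together with the solvability of the linear systems (3), of which there are fewer than $2N$.

The argument has two limits, each of which suggests a question.

- If a layer is wider than its predecessor, Lemma 1(iii) fails and (2) no longer determines its outgoing weights. We therefore do not recover the theorem of Grillo & Montúfar (2026) for such architectures. It would be interesting to know whether a few regions suffice there.
- Like the original theorem, ours concerns specially constructed networks. We do not know how often trained networks have a region to which most of their units contribute a facet.

## REFERENCES

J. Bona-Pellissier, F. Bachoc, and F. Malgouyres. Parameter identifiability of a deep feedforward ReLU neural network. *Machine Learning*, 2023. arXiv:2112.12982.

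F.-L. Fan et al. Deep ReLU networks have surprisingly simple polytopes. arXiv:2305.09145, 2023.

C. Fefferman. Reconstructing a neural net from its output. *Revista Matemática Iberoamericana*, 10, 1994.

D. Gale. Neighborly and cyclic polytopes. In *Convexity*, Proceedings of Symposia in Pure Mathematics 7, 1963.

J. M. Gegenfurtner, M. Grillo, and G. Montúfar. The symmetries of three-layer ReLU networks. arXiv:2605.18319, 2026.

J. E. Grigsby, K. Lindsey, and D. Rolnick. Hidden symmetries of ReLU networks. In *ICML*, 2023. arXiv:2306.06179.

M. Grillo and G. Montúfar. Most ReLU networks admit identifiable parameters. arXiv:2605.03601, 2026.

B. Hanin and D. Rolnick. Deep ReLU networks have surprisingly few activation patterns. In *NeurIPS*, 2019. arXiv:1906.00904.

H. Petzka, M. Trimmel, and C. Sminchisescu. Notes on the symmetries of 2-layer ReLU-networks. In *Northern Lights Deep Learning Workshop*, 2020.

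M. Phuong and C. H. Lampert. Functional vs. parametric equivalence of ReLU networks. In *ICLR*, 2020.

P. Ramakrishnan. A complete symmetry classification of shallow ReLU networks. arXiv:2604.14037, 2026.

D. Rolnick and K. P. Körding. Reverse-engineering deep ReLU networks. In *ICML*, 2020. arXiv:1910.00744.

P. Stock and R. Gribonval. An embedding of ReLU networks and an analysis of their identifiability. *Constructive Approximation*, 2023. arXiv:2107.09370.

H. J. Sussmann. Uniqueness of the weights for minimal feedforward nets with a given input-output map. *Neural Networks*, 5, 1992.

## A APPENDIX

| Statement | Proof | Needed for |
|---|---|---|
| Lemma 1 | A.1 | Theorem 1(a) and (b) |
| Lemma 2 | A.2 | Theorem 1(a) and (b) |
| Lemma 3 | A.3 | Theorem 1(a) and (b) |
| Lemma 4 | A.4 | Theorem 1(b) only |

### A.1 NON-DEGENERATE NETWORKS

*Proof of Lemma 1.* The coefficient of $z_1$ in $a_o^S$ is the polynomial

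$$\gamma_S=\sum \mathbf W_L[1,i_{L-1}]\cdots\mathbf W_2[i_2,i_1]\,\mathbf W_1[i_1,1],$$

where the sum runs over the paths $(1,i_1),\dots,(L-1,i_{L-1})$ contained in $S$. Different paths give different monomials. A non-trivial pattern contains a path and is the union of its paths. So the polynomials $\gamma_S$, for non-trivial $S$, are nonzero and pairwise distinct.

For $l<L$, the gradients of $a_{(l,1)},\dots,a_{(l,d_l)}$ are the rows of $\mathbf W_l\cdots\mathbf W_1$. The leading $d_l\times d_l$ minor of this product is a nonzero polynomial, since it equals $1$ when every $\mathbf W_k$ has the form $[\,\mathbf I\ \ \mathbf 0\,]$.

Let $\Delta$ be the product of the $\gamma_S$ for non-trivial $S$, their pairwise differences, all weight entries, and these minors. $\square$

### A.2 FOLDS

*Proof of Lemma 2.* Let $f$ be the affine function in question. For each pattern $S$ with $a_o^S\ne f$, remove from $B$ the set $\{a_o^S=f\}$, which is a hyperplane or empty. What remains is a dense subset $B'$ of $B$. By (F1),

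$$a_o^{S(\mathbf z)}=f\ \text{ as functions, for every }\mathbf z\in B'.\tag{8}$$

Since $f$ is non-constant and the network is non-degenerate, only one pattern $S$ has $a_o^S=f$. Hence $S(\mathbf z)=S$ throughout $B'$. By (F1) and continuity, each hidden $g_u$ equals $a_u^S$ on $B$, and is either nonnegative on all of $B$ or nonpositive on all of $B$.

A zero of $g_u$ in $B$ would thus be a local extremum of the affine function $a_u^S$, forcing $a_u^S\equiv0$. Adding $u$ to $S$, or removing it, would then leave $a_o^S$ unchanged. This contradicts the uniqueness of $S$. $\square$

### A.3 THE ALL-ACTIVE REGION

*Proof of Lemma 3.* An invertible affine change of input coordinates is absorbed by an invertible linear change of $(\mathbf W_1,\mathbf b_1)$. We may therefore assume that $\mathcal Z$ contains the points $\mathbf p_{r,t}=(r+t,\,rt,\,0,\dots,0)$ for all $r,t\in[N]$. Define

$$\varphi_n(\mathbf z)=n^2-nz_1+z_2,\qquad\text{so that}\qquad\varphi_n(\mathbf p_{r,t})=(n-r)(n-t).$$

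Number the hidden units $(l,i)$ from $1$ to $N$, sorting first by $i$ and then by $l$. Linked units receive consecutive numbers. We choose parameters so that the unit $u$ numbered $n$ has $a_u=\varphi_n$. In the first layer this is immediate. In a later hidden layer, take two units of the preceding layer, numbered $r\ne t$, and read the weights and bias from the identity

$$\varphi_n=\frac{t-n}{t-r}\,\varphi_r+\frac{n-r}{t-r}\,\varphi_t+(n-r)(n-t).$$

The output layer is arbitrary.

If $T$ is a singleton or a link, its set of numbers is $\{r,t\}$ with $t\in\{r,r+1\}$. The product $(n-r)(n-t)$ is zero for $n\in\{r,t\}$ and positive for every other integer $n$. So $\mathbf z_T=\mathbf p_{r,t}$ satisfies (3).

The one or two affine equations in (3) have linearly independent gradients, and their coefficients depend continuously on the parameters. After a small perturbation they still have a solution close to $\mathbf p_{r,t}$, where the strict inequalities and membership in $\mathcal Z$ persist. As there are finitely many $T$, a small neighbourhood of the constructed parameters serves as $\Theta_0$. $\square$

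### A.4 ARBITRARY COMPETITORS

*Proof of Lemma 4.* Let $p$ be the number of parameters. Positive scaling changes none of the output functions $a_o^S$ of a network, so we may assume that every hidden bias of $\eta$ lies in $\{-1,0,1\}$. Let $K$ be the field generated over $\mathbb Q$ by the other $p-N$ parameters of $\eta$. Statement (8) was derived without any assumption on the network. Applied to $\eta$, it shows that an affine function agreeing with $h_\eta$ on a nonempty open set has its coefficients in $K$.

Near $\mathbf z_u$, the network $\theta$ has pattern $U$ where $a_u>0$, and pattern $U\setminus\{u\}$ where $a_u<0$. Hence $a_o$ and $a_o^{U\setminus\{u\}}$ have coefficients in $K$. For $u=(l,i)$, their difference is $c_ua_u$, where $c_u$ is the $i$-th entry of $\mathbf W_L\cdots\mathbf W_{l+1}$. Non-degeneracy of $\theta$ gives $c_u\ne0$.

The field $K'=K(c_u:u\in U)$ therefore contains the coefficients of every $\mathbf a_l$, $l\in[L]$. In particular it contains the entries of $\mathbf W_1$ and $\mathbf b_1$. By (2) and Lemma 1(iii), each $(\mathbf W_{l+1},\mathbf b_{l+1})$ is the unique solution of a linear system with coefficients in $K'$, so its entries lie in $K'$ too. Thus $K'$ contains all $p$ parameters of $\theta$, and

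$$p\le\operatorname{trdeg}_{\mathbb Q}K'\le\operatorname{trdeg}_{\mathbb Q}K+N.$$

The $p-N$ generators of $K$ must then be algebraically independent. They include all the weights of $\eta$, so $\Delta(\eta)\ne0$, and $\eta$ is non-degenerate by Lemma 1. $\square$
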